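# Near-Exact Sensitivity of Range Queries at the Cost of Their Convergence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The noise needed to answer range count queries with differential privacy is determined by their $L_1$ sensitivity $S$. Xiao and Tao proved that computing $S$ is NP-hard, and bounded it by twice the *convergence*, the largest number of queries that one tuple can satisfy. We remove the loss in this bound for every fixed number $d\ge2$ of attributes. Given $m$ queries with $S\ge 1$ and any $\eta\in[0,1]$, our deterministic algorithm returns a value between $S$ and $(1+\eta)S$ in time $\tilde O(m^{d/2}\min\{S,1/\eta\}^d)$. For constant $\eta>0$, this matches, up to logarithmic factors, the $m^{d/2}$ time of Chan's algorithm for the convergence alone. For $\eta=0$, the answer is exact. When $d\ge3$, no combinatorial algorithm has a smaller exponent of $m$, unless the combinatorial clique hypothesis fails.

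## 1. INTRODUCTION

Consider a database that protects its records by adding Laplace noise of magnitude $\lambda$ to every count it releases. The answers to a set of queries are $\epsilon$-differentially private exactly when $S\le\epsilon\lambda$, where the *sensitivity* $S$ is the largest total change in the true answers caused by replacing one tuple [5, 13]. Suppose that $\epsilon\lambda=3$, and that a user asks for the number of people satisfying each of the following conditions:

- $R_1$: *Age* $\le40$
- $R_2$: *Income* $\le$ 50k
- $R_3$: *Age* $\le40$ AND *Income* $\le$ 50k

Each count changes by at most one, so all three can be released. A database that overestimates $S$, however, will refuse some of them.

### 1.1 Motivation

Xiao and Tao [13] showed that computing $S$ is NP-hard when the number of attributes is part of the input. They proposed the safe estimate $2C$, where the convergence $C$ is the largest number of query regions sharing a point. In our example, this estimate admits only one of the three queries. No function of $C$ alone can approximate $S$ within a factor below 2, because both $S=C$ and $S=2C$ occur. Later bounds based on cliques in the intersection graph of the queries [8, 9, 12] use the same quantity, since pairwise intersecting boxes share a point.

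For a fixed number $d$ of attributes, both $C$ and $S$ can be computed in polynomial time, but the published techniques give very different costs. Computing $C$ is the depth problem for boxes, which takes $\tilde O(m^{d/2})$ time [4]. Computing $S$ requires a *pair* of points. Treating the pair as one point in dimension $2d$ gives $O(m^d)$ time (see Section 5). Removing the factor 2 thus appears to square the running time.

### 1.2 Contributions

We show that the squaring can be avoided. All results are for fixed $d\ge2$.

First, we compute a safe $(1+\eta)$-approximation of $S$ in time $\tilde O(m^{d/2}\eta^{-d})$, for every query set and every $0<\eta\le1$ (Theorem 1). For two attributes and constant $\eta$, the time is nearly linear.

Second, the same algorithm computes $S\ge1$ exactly in time $\tilde O(m^{d/2}S^d)$. This improves on $O(m^d)$ when $S$ is polynomially smaller than $\sqrt m$. It also decides the privacy condition exactly, on every input, in time $\tilde O(m^{d/2}(\epsilon\lambda)^d)$ for $\epsilon\lambda\ge1$ (Corollary 1).

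Third, we bound the room for improvement among combinatorial algorithms. Under the combinatorial clique hypothesis, the exponent $d/2$ is optimal for $d\ge3$, and the exponent of $\min\{S,1/\eta\}$ cannot drop below $(d-1)/2$ (Corollary 2). Without any hypothesis, we show that approximation schemes for sensitivity and for convergence, when they return witnesses, can be converted into each other in the same dimension (Theorem 2).

Section 2 fixes notation. Section 3 develops the algorithm and its limits, and Section 4 gives the conversion. Section 5 discusses earlier work, and Section 6 concludes.

## 2. PRELIMINARIES

The data space $\Omega$ is a product of $d$ finite ordered domains, called *axes*. We identify a range count query with its region, a box $R=\prod_i[a_i(R),b_i(R)]\subseteq\Omega$. The input $Q$ consists of $m$ boxes, and repeated boxes count as different members. Constants may depend on $d$, and $\tilde O$ hides a factor $\log^{O(d)}m$.

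Boxes that are empty or equal to $\Omega$ do not affect $S$, so we discard them. If nothing remains, then $S=0$; we assume otherwise. After sorting, and merging consecutive values that no side of a box distinguishes, each axis is an interval of at most $2m+1$ integers. We write $p\le q$ if $p_i\le q_i$ for all $i$.

DEFINITION 1 (POPULARITY / DISTANCE). Let $Q(p)$ be the set of members of $Q$ containing $p$. The *popularity* of $p$ is $D(p)=|Q(p)|$, and the *convergence* is $C=\max_pD(p)$. With $N(p,q)=|Q(p)\cap Q(q)|$, the *distance* between $p$ and $q$ is
$$\delta(p,q)=|Q(p)\,\triangle\,Q(q)|=D(p)+D(q)-2N(p,q).\tag{1}$$
A box *separates* two points if it contains exactly one of them. □

Replacing tuple $p$ by tuple $q$ changes exactly the counts of the separating boxes, each by one. Hence $S=\max_{p,q}\delta(p,q)$. A pair attaining the maximum is *optimal*.

LEMMA 1. $C/2\le S\le2C$.

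PROOF. The upper bound, due to [13], follows from (1). A box containing both the least and the greatest point of $\Omega$ equals $\Omega$. So each of the $C$ boxes through a most popular point separates it from one of these two points. □

If $p\le z\le q$, every box containing $p$ and $q$ contains $z$. Consequently, $p'\le p\le q\le q'$ implies $N(p',q')\le N(p,q)$, and so
$$\delta(p',q')\ge\delta(p,q)-\big(D(p)-D(p')\big)-\big(D(q)-D(q')\big).\tag{2}$$

DEFINITION 2 (WALL / GRID). The *walls* of $R$ on axis $i$ are $a_i(R)-\frac12$ and $b_i(R)+\frac12$. Such a wall is *inner* for a product set $\prod_jX_j$ if it lies between $\min X_i$ and $\max X_i$. For $U\subseteq Q$ and an integer $g\ge1$, the *$g$-grid of $U$* is obtained by sorting the $2|U|$ walls on each axis, with multiplicity, and cutting $\Omega$ at those of rank $g,2g,\dots$. □

LEMMA 2. *The $g$-grid of $U$ has at most $(2|U|/g+1)^d$ cells. Two points in one cell are separated by at most $d(g-1)$ members of $U$.*

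PROOF. Each axis receives at most $2|U|/g$ cuts. A separating box has a wall between the two points on some axis. On each axis, the walls between the points have consecutive ranks, none divisible by $g$. □

We use two known tools.

- A most popular point among $m$ boxes can be found in $O(m^{d/2})$ time for $d\ge3$ [4], and in $O(m\log m)$ time for $d=2$ [7].
- After $\tilde O(m)$ preprocessing, a range tree on $m$ points in fixed dimension counts the points in a box in $\tilde O(1)$ time, and lists $k$ such points in $\tilde O(1+k)$ time [2]. We store each query as the point formed by its $2d$ endpoints. Then $D$, $N$ and $\delta$ can be evaluated in $\tilde O(1)$ time, and any $Q(z)$ can be listed in $\tilde O(C)$ time.

## 3. THE RECORD APPROACH

Section 3.1 restricts the points that can be needed in an optimal pair. Section 3.2 generates candidates for them, and Section 3.3 searches the candidates without examining all pairs. Both steps use an integer *granularity* $g$ with $1\le g\le C$, and both are exact when $g=1$. We put $\kappa=C/g$.

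### 3.1 Records

DEFINITION 3 (RECORD). A point $p$ is a *record* if $D(p')<D(p)$ for every $p'\le p$ other than $p$. □

EXAMPLE 1. On a single axis with popularities $1,0,2,2,1,3$, the records are the first, third and sixth points. One axis has at most $C+1$ records, however many queries there are. □

An *orientation* is one of the $2^d$ ways to choose a direction for every axis. Its *opposite* reverses all directions. Records depend on the orientation, whereas distances do not.

LEMMA 3. *For some orientation there is an optimal pair $p\le q$ such that $p$ is a record, and $q$ is a record for the opposite orientation.*

PROOF. Orient the axes so that some optimal pair satisfies $p\le q$. Among such pairs, choose one maximizing $\sum_i(q_i-p_i)$. If $p$ is not a record, there is $p'\le p$ with $p'\ne p$ and $D(p')\ge D(p)$. By (2), the pair $(p',q)$ is optimal, and its sum is larger, a contradiction. The argument for $q$ is symmetric. □

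### 3.2 Generating Candidates

We follow the simplify-and-cut recursion of Chan [4], with a new simplification that preserves all records. A *state* consists of a nonempty product $X=\prod_iX_i\subseteq\Omega$, functions $u_i:X_i\to\mathbb Z_{\ge0}$, and a set $K\subseteq Q$, such that
$$D(p)=\sum_iu_i(p_i)+|K\cap Q(p)|\qquad\text{for all }p\in X.\tag{3}$$
In particular, $u_i\le C$. The initial state, at depth $0$, has $X=\Omega$, $u_i=0$ and $K=Q$.

A *corner* of a state is a box of $K$ together with two of its walls that are inner for $X$ and lie on different axes $i,j$. At depth $h$, its weight is
$$2^{(\rho_h(i)+\rho_h(j))/d}\in[1,4],\qquad\text{where }\rho_h(i)=(i-1-h)\bmod d.$$
Let $H=\lceil\frac d2\log_2(m/C)\rceil$.

**Algorithm *Candidates*** (a state at depth $h$)

1. *Absorb.* Delete from $K$ every box disjoint from $X$. Then delete every box whose $i$-th side covers $X_i$ for all but at most one $i$, and add the indicator of its exceptional side to the corresponding $u_i$. If no side is exceptional, add $1$ to $u_1$.
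2. *Prune.* For every $i$ and $x\in X_i$, let
$$\varphi_i(x)=u_i(x)+|\{R\in K:a_i(R)\le x\}|.$$
Keep $x$ only if $\varphi_i(x)>\varphi_i(x')$ for all $x'<x$ in $X_i$.
3. *Emit.* If $h=H$, group each $X_i$ by the value of $\lfloor\varphi_i/g\rfloor$, and keep the smallest member of each group. Output the product of the resulting sets and return.
4. *Cut.* Let $i$ be the axis with $\rho_h(i)=0$. Among the current corners involving axis $i$, take a weighted median of their walls on that axis. Split $X_i$ there, and recurse on both parts at depth $h+1$. If there is no such corner, recurse once without splitting.

Steps 1, 2 and 4 preserve (3).

LEMMA 4. *Candidates outputs a set $P$ of $O((m/C)^{d/2}\kappa^d)$ points in time $\tilde O(m^{d/2}+|P|)$. For every record $p$, there is $\tilde p\in P$ with $\tilde p\le p$ and $D(\tilde p)\ge D(p)-d(g-1)$.*

PROOF. *Correctness.* Consider a state after Step 1, and points $p'\le p$ of $X$. A box containing $p$ but not $p'$ satisfies $p'_i<a_i(R)\le p_i$ for some $i$. By (3),
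$$D(p)-D(p')\le\sum_i\big(\varphi_i(p_i)-\varphi_i(p'_i)\big).\tag{4}$$
Let $p\in X$ be a record, and obtain $p'$ by lowering $p_i$ to a smaller value $x'\in X_i$. The left side of (4) is positive, so $\varphi_i(p_i)>\varphi_i(x')$. Thus $p$ survives Step 2.

Step 4 partitions $X$, so every record reaches Step 3 in some leaf. There, let $\tilde p_i$ be the smallest member of the group of $p_i$. Then $\tilde p\le p$ is output, and each term of (4) with $p'=\tilde p$ is at most $g-1$.

*Size of a state.* We claim that the corners of a state entering depth $h$ have total weight at most
$$W_h=8d^2m\,2^{-2h/d}.$$
This holds for $h=0$, as a box has at most $4\binom d2$ corners. Steps 1 and 2 create no corners. On passing to a child, the weight of a corner not involving the cut axis is multiplied by $2^{-2/d}$. Of the other corners, at most half by weight remain, and their weights are multiplied by $2^{(d-2)/d}$. Both totals therefore shrink by a factor of at least $2^{2/d}$, which proves the claim.

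After Step 1, each box of $K$ meets $X$ and fails to cover $X_i$ on two axes. It has an inner wall on both, and hence a corner. So $|K|\le W_h$. After Step 2, $\varphi_i$ is strictly increasing on $X_i$, with integer values in $[0,C+W_h]$. Since $W_h\ge C$ for $h\le H$, the state now has size $O(W_h)$.

*Cost.* A call at depth $h$ receives a state of size $O(W_h)$, because $W_{h-1}\le2W_h$ and the initial state has size $O(m)$. With sorting and prefix sums, it takes $\tilde O(W_h)$ time apart from output. As $d\ge2$,
$$\sum_{h\le H}2^hW_h=O\big((H+1)\,m\,(m/C)^{d/2-1}\big)=\tilde O(m^{d/2}).$$
There are at most $2^H=O((m/C)^{d/2})$ leaves. Since $W_H=O(C)$, each leaf has $O(\kappa)$ groups per axis and outputs $O(\kappa^d)$ points. □

In particular, taking $g=1$ shows that there are $O((mC)^{d/2})$ records.

### 3.3 Pairing Candidates

Testing all pairs of candidates would square the cost again. Suppose, however, that a point $z$ lies between two sets of candidates. Then only the at most $C$ boxes through $z$ can contain a point from each set.

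LEMMA 5. *Let $A,B\subseteq\Omega$ be nonempty, and let $z$ be a given point with $p\le z\le q$ for all $p\in A$, $q\in B$. Put $t=\lceil\log_2(2\kappa)\rceil$. In time*
$$\tilde O\big((|A|+|B|)\,g^{1/2}\kappa^{d/2}\big)$$
*we can find a pair in $A\times B$ whose distance is within $2d(g-1)(t+1)$ of the maximum over $A\times B$.*

PROOF. We have
$$\min\{|A||B|,\,g\kappa^d\}\le\sqrt{|A||B|\,g\kappa^d}\le(|A|+|B|)\,g^{1/2}\kappa^{d/2}.$$
If $|A||B|\le g\kappa^d$, we test all pairs. For the other case, it suffices to achieve time $\tilde O(|A|+|B|+g\kappa^d)$.

*Procedure.* List $U=Q(z)$. Build a tree of boxes $\Gamma$ with root $\Omega$ and depth $t$. To form the children of $\Gamma$, cut every axis at the median of those walls of $U$ on that axis that are inner for $\Gamma$, if there are any. Omit children containing no point of $B$.

At depth $h$ there are at most $2^{dh}$ nodes, each with at most $2C/2^h$ inner walls per axis. Let $U_\Gamma$ consist of the members of $U$ with an inner wall for $\Gamma$. Then $|U_\Gamma|\le2dC/2^h$, and every other member of $U$ contains $\Gamma$ or is disjoint from it.

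Each node receives a list of points from its parent, and the root receives $A$. The node picks any $q_0\in B\cap\Gamma$. In each cell of the $g$-grid of $U_\Gamma$, it keeps just one listed point furthest from $q_0$, and it passes the kept points to its children. By Lemma 2 and $2^h<4\kappa$, their number is at most
$$(4d\kappa/2^h+1)^d=O\big((\kappa/2^h)^d\big).$$
A leaf thus keeps $O(1)$ points, which it tests against all of $B\cap\Gamma$. We return the best pair tested.

*Error.* For $p\in A$ and $q\in B$, every box containing both belongs to $U$. Let $1_R$ be the indicator of $R$. For $p,p'\in A$ and $q\in B\cap\Gamma$, equation (1) gives
$$\delta(p,q)-\delta(p',q)=\delta(p,q_0)-\delta(p',q_0)-2\sum_{R\in U}\big(1_R(p)-1_R(p')\big)\big(1_R(q)-1_R(q_0)\big).$$
Let $p$ be a listed point, and $p'$ the point kept in its cell. Then $\delta(p,q_0)\le\delta(p',q_0)$. A term of the sum vanishes unless $R\in U_\Gamma$ and $R$ separates $p$ from $p'$. Lemma 2 yields
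$$\delta(p',q)\ge\delta(p,q)-2d(g-1)\qquad\text{for all }q\in B\cap\Gamma.$$
Start from a best pair $(p,q)$, and apply this inequality at the $t+1$ nodes containing $q$. The error bound follows.

*Cost.* The root takes $\tilde O(|A|+|B|+C)$ time. A node at depth $h\ge1$ obtains its list and its inner walls from its parent, and takes time $\tilde O((\kappa/2^h)^d+C/2^h+|B\cap\Gamma|)$. Each level below the root therefore costs
$$\tilde O(\kappa^d+C\kappa^{d-1}+|B|)=\tilde O(g\kappa^d+|B|),$$
and there are $O(\log m)$ levels. □

### 3.4 Computing the Sensitivity

THEOREM 1. *Fix $d\ge2$. Given $m$ range count queries with sensitivity $S\ge1$, and $\eta\in[0,1]$, a deterministic algorithm computes $\hat S$ with $S\le\hat S\le(1+\eta)S$ in time*
$$\tilde O\big(m^{d/2}\min\{S,1/\eta\}^d\big),$$
*where $1/0=\infty$. It also returns a pair at distance at least $(1-\eta)S$.*

PROOF. Compute $C$, build the range tree, and set
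$$L=2d\big(\lceil\log_2(2C)\rceil+2\big),\qquad g=1+\lfloor\eta C/(2L)\rfloor.$$
Then $1\le g\le C$. By Lemma 1,
$$L(g-1)\le\eta S\qquad\text{and}\qquad\kappa\le2L\min\{S,1/\eta\}.\tag{5}$$

Build a balanced binary search tree on the values of each axis, with one value per node. Call $z$ a *hub* of $p$ if every $z_i$ is an ancestor of $p_i$, possibly $p_i$ itself. A point has $O(\log^dm)$ hubs. Any two points $p\le q$ have a common hub $z$ with $p\le z\le q$, obtained by taking lowest common ancestors.

For each orientation, run *Candidates* to obtain $P$, and run it in the opposite orientation to obtain $P'$. By listing the hubs of every candidate, form the sets
$$A_z=\{p\in P:z\text{ is a hub of }p,\ p\le z\},\qquad B_z=\{q\in P':z\text{ is a hub of }q,\ z\le q\}.$$
Apply Lemma 5 whenever both are nonempty. Let $s$ be the largest distance found over all orientations. Return its pair and $\hat S=s+L(g-1)$.

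Consider the orientation and the pair $p\le q$ of Lemma 3. Lemma 4 provides $\tilde p\in P$ and $\tilde q\in P'$ with $\tilde p\le p\le q\le\tilde q$, and (2) gives $\delta(\tilde p,\tilde q)\ge S-2d(g-1)$. This pair belongs to some $A_z\times B_z$. By Lemma 5,
$$S\ge s\ge S-2d(g-1)(t+2)\ge S-L(g-1).$$
Together with (5), this proves both guarantees.

The sets $A_z$ and $B_z$ have total size $\tilde O((m/C)^{d/2}\kappa^d)$. Lemma 5 spends $\tilde O(g^{1/2}\kappa^{d/2})$ time per element, and $g^{1/2}\kappa^{d/2}\le C^{d/2}$. Including Lemma 4 and the preprocessing, the total time is $\tilde O(m^{d/2}\kappa^d)$. Now apply (5). □

COROLLARY 1. *For fixed $d\ge2$ and any $\epsilon\lambda\ge1$, the condition $S\le\epsilon\lambda$ can be decided exactly in time $\tilde O(m^{d/2}(\epsilon\lambda)^d)$.*

PROOF. Compute $C$ and use Lemma 1. If $C>2\epsilon\lambda$, the condition fails. Otherwise $S\le4\epsilon\lambda$, and we apply Theorem 1 with $\eta=0$. □

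### 3.5 Limitation of Combinatorial Algorithms

The *combinatorial clique hypothesis* states that, for all $k\ge3$ and $\beta>0$, no combinatorial algorithm detects a $k$-clique in an $n$-vertex graph in time $O(n^{k-\beta})$. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication and similar algebraic methods. Our algorithm is combinatorial, and so are the following unconditional reductions.

LEMMA 6. *Fix $d\ge2$. From an $n$-vertex graph $G$, each of the following can be built in $O(n^2)$ time, using $O(n^2)$ queries on $d$ attributes:*

1. *a query set with $S=d(d-1)$ if $G$ has a $d$-clique, and $S\le d(d-1)-2$ otherwise;*
2. *a query set and an integer $\tau$ such that $S\ge\tau$ if and only if $G$ has a $(2d-1)$-clique.*

PROOF. The constructions are given in the appendix. □

COROLLARY 2. *Assume the combinatorial clique hypothesis.*

1. *For $d\ge3$ and $\beta>0$, no combinatorial algorithm computes $\hat S\in[S,(1+d^{-2})S]$ in time $O(m^{d/2-\beta})$, even when $S\le d^2$.*
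2. *For $d\ge2$ and $0\le\gamma<(d-1)/2$, no combinatorial algorithm meets the guarantee of Theorem 1 in time $\tilde O(m^{d/2}\min\{S,1/\eta\}^\gamma)$.*

PROOF. An algorithm of the first kind distinguishes the two cases of Lemma 6(1) in time $O(n^2+n^{d-2\beta})$. An algorithm of the second kind, run with $\eta=1/(m+1)$, determines the integer $S\le m$. By Lemma 6(2), it detects $(2d-1)$-cliques in time $\tilde O(n^{d+2\gamma})$, and $d+2\gamma<2d-1$. □

## 4. REDUCTION TO CONVERGENCE

Corollary 2 leaves room for algebraic methods. We now show that, for constant $\eta$, any faster approximation scheme for a most popular point carries over to sensitivity. A *$\nu$-oracle* takes a set of boxes and returns a point whose popularity is at least $1-\nu$ times their convergence.

THEOREM 2. *Fix $d\ge2$, let $0<\eta<1$, and put $r=\lceil16/\eta\rceil$.*

1. *A pair at distance at least $(1-\eta)S$ can be found with $r^{O(r)}$ calls to a $(1/r)$-oracle, each on at most $2dm$ boxes in dimension $d$. After an initial sort, the additional time is $O(m)$ per call.*
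2. *Conversely, an $\eta$-oracle for $m$ boxes can be implemented by finding one such pair for $2m$ boxes in dimension $d$.*

PROOF. (1) Given $Z\subseteq Q$, replace each $R\in Z$ by at most $2d$ disjoint boxes with union $\Omega\setminus R$, and keep the rest of $Q$. The popularity of $q$ becomes $|Z\triangle Q(q)|$. Let $\mathit{Far}(Z)$ be the oracle's answer on these boxes. If $|Z|\le C$, the maximum popularity is at most $2C$, so $\mathit{Far}(Z)$ misses it by at most $2C/r$.

We perform a branching search with $r$ rounds, starting from $U=\emptyset$. In a round, form the $g$-grid of $U$ with $g=1+\lfloor|U|/(dr^2)\rfloor$. For each cell, pick a point $z$ in it and compute
$$q=\mathit{Far}(U\cap Q(z)),\qquad p=\mathit{Far}(Q(q)).$$
Note the pair $(p,q)$, and continue this branch with $U\cup Q(q)$. At the end, return the best pair noted. Each grid has at most $(2dr^2+1)^d$ cells, which gives the stated number of calls. The remaining work consists of scans of $Q$ and of its sorted walls.

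Let $(p^*,q^*)$ be optimal, and let $Y=Q(p^*)$. Follow the branch that always chooses the cell of $p^*$. It produces points $q_0,\dots,q_{r-1}$ and sets $U_0=\emptyset$, $U_{j+1}=U_j\cup Q(q_j)$. The sets $U_{j+1}\setminus U_j$ are disjoint and $|Y|\le C$, so some $j<r$ satisfies
$$|(Y\setminus U_j)\cap Q(q_j)|\le C/r.\tag{6}$$
Since $|U_j|\le rC$, Lemma 2 shows that the set $U_j\cap Q(z)$ used in this round differs from $Y\cap U_j$ in at most $C/r$ members. For every point $q$,
$$\delta(p^*,q)=|(Y\cap U_j)\triangle Q(q)|+|Y\setminus U_j|-2|(Y\setminus U_j)\cap Q(q)|.$$

Move from $q=q^*$ to $q=q_j$. The first term drops by at most $4C/r$: the oracle loses $2C/r$, and exchanging the two sets costs $C/r$ at each of the two points. By (6), the last term drops by at most $2C/r$. Hence $\delta(p^*,q_j)\ge S-6C/r$. The second oracle call loses at most another $2C/r$. By Lemma 1, the pair noted has distance at least $S-8C/r\ge(1-\eta)S$.

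(2) Place two copies of the space, each with its own copy of the boxes, side by side along the first axis. This *doubled* instance has convergence $C$. Most popular points of the two copies share no box, so its sensitivity is exactly $2C$. By (1), a pair at distance at least $(1-\eta)2C$ includes a point of popularity at least $(1-\eta)C$. □

With the exact oracles of [4, 7], Theorem 2 gives time $O(m^{d/2})$ for $d\ge3$, and $O(m\log m)$ for $d=2$, for every constant $\eta$. Dividing the distance found by $1-\eta$ gives a safe estimate. This removes the extra logarithms of Theorem 1, but the dependence on $1/\eta$ is no longer polynomial.

## 5. RELATED WORK

Dwork et al. [5] introduced the calibration of noise to sensitivity, and Xiao and Tao [13] raised the computational problem studied here. İnan et al. [8, 9] bound the sensitivity through maximum cliques, and [9] also gives an exact formulation. Smith et al. [12] treat more general predicates through clique and chromatic numbers. These works allow many attributes, whereas our bounds are polynomial only for fixed $d$.

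The $O(m^d)$ bound of Section 1.1 follows from (1). Give the boxes $R\times\Omega$, $\Omega\times R$ and $R\times R$ the weights $1,1,-2$, and apply Chan's weighted depth algorithm [4] in dimension $2d$. Fernández Goycoolea et al. [6] use this encoding for the dual task of choosing two rectangles among weighted points.

Several of our techniques have earlier sources. Treating slabs one axis at a time goes back to Overmars and Yap [11], and the corner weights and cutting rule of Section 3.2 are Chan's [4]. His simplification preserves the maximum depth, while ours preserves every record, which is what the search for a pair requires. The recursion in Lemma 5, which refines one side while coarsening the other, is modelled on the butterfly algorithm of Michielssen and Boag [10]. Guessing how an unknown optimum meets the sets chosen so far, as in Theorem 2, is in the spirit of the coverage algorithm of Badanidiyuru et al. [1]. Lemma 6(1) adapts Chan's clique reduction [3].

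## 6. CONCLUSIONS

For a fixed number of attributes, the factor lost by the convergence bound can be reduced to any constant $1+\eta>1$ within $\tilde O(m^{d/2})$ time. The same time suffices to verify privacy exactly when $\epsilon\lambda$ is polylogarithmic in $m$. These results are asymptotic, and we have not evaluated the algorithms experimentally.

Two questions remain. Our exponent of $\min\{S,1/\eta\}$ is $d$, while the conditional lower bound is $(d-1)/2$. In addition, our algorithm starts afresh for every query set, and it would be useful to maintain the candidates as queries arrive.

## Appendix: Proof of Lemma 6

Let $G$ be a simple graph on $\{1,\dots,n\}$. For positive integers $u,v$, put $e(u,v)=1$ if they are adjacent vertices, and $e(u,v)=0$ otherwise.

**The first construction.** Let every axis be $\{1,\dots,n\}$. For all $i<j$ and all ordered pairs $(u,v)$ with $e(u,v)=1$, take the box $\{p:p_i=u,\ p_j=v\}$. Then $D(p)=\sum_{i<j}e(p_i,p_j)$. So $C=\binom d2$ if $G$ has a $d$-clique, and $C\le\binom d2-1$ otherwise. The doubled instance from the proof of Theorem 2 has sensitivity $2C$, as required.

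**The second construction.** Put $k=2d-1$ and $\ell=kn+1$. For $z\in\{1,\dots,\ell\}^{2d}$, define
$$F(z)=\sum_{i<j\le k}e(z_i,z_j)-\Big(\sum_{i=1}^{2d}z_i-\ell\Big)^2.$$
For any vertices $z_1,\dots,z_k$, some choice of $z_{2d}$ makes the square vanish. Hence $\max F\ge\binom k2$ if and only if $G$ has a $k$-clique.

After expanding the square, the part of $F$ involving both $z_i$ and $z_j$, for $i<j$, is $f(z_i,z_j)=e(z_i,z_j)-2z_iz_j$, with $e$ omitted when $j=2d$. Its mixed differences
$$f(a,b)-f(a-1,b)-f(a,b-1)+f(a-1,b-1)$$
lie in $\{-4,\dots,0\}$. Writing $[\cdot]$ for an indicator and telescoping, we obtain
$$F(z)=\sum_if_i(z_i)-\sum_{i<j}\ \sum_{a,b=2}^{\ell}w_{ij}(a,b)\,[z_i\ge a][z_j\ge b].$$
Here $w_{ij}(a,b)\in\{0,\dots,4\}$, and each $f_i$ is integer-valued with increments $O(\ell)$. Up to a constant, $f_i$ is therefore a sum of $O(\ell^2)$ terms $\pm[z_i\ge a]$.

Let every axis be $\{-\ell,\dots,-1,1,\dots,\ell\}$. Let $\Omega^-$ and $\Omega^+$ be the boxes of all-negative and all-positive points. Encode $z$ by
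$$p=(-z_1,\dots,-z_d)\in\Omega^-,\qquad q=(z_{d+1},\dots,z_{2d})\in\Omega^+.$$
We realize $2F(z)$ as $\delta(p,q)$, up to a known additive constant.

*Terms involving one point.* A box inside $\Omega^-$ contributes its indicator at $p$ to $\delta(p,q)$. Its complement in $\Omega^-$, split into at most $2d$ disjoint boxes, contributes one minus that indicator. The same holds for $\Omega^+$ and $q$. Thus every signed indicator above that involves only $p$ or only $q$ is realized, up to a constant, by $O(1)$ boxes.

*Terms involving both points.* For $i\le d<j$ and $a,b\ge2$, consider the box $\{x:x_i>-a,\ x_{j-d}<b\}$. It contains $p$ exactly when $z_i<a$, and contains $q$ exactly when $z_j<b$. Its contribution is therefore
$$[z_i\ge a]+[z_j\ge b]-2[z_i\ge a][z_j\ge b].$$
Take $w_{ij}(a,b)$ copies, and cancel the first two terms as in the previous paragraph.

This gives a set $Q_0$ of $O(n^2)$ boxes and a known integer $c$ with $\delta(p,q)=2F(z)+c$ on $\Omega^-\times\Omega^+$. Finally, add $M=|Q_0|+1$ copies of each of $\Omega^-$ and $\Omega^+$. A pair with one point in each of these two boxes now has distance at least $2M$. Every other pair has distance at most $M+|Q_0|<2M$. Hence $S=2M+c+2\max F$, and $\tau=2M+c+2\binom k2$ has the required property. □
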